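# How Much Strategic Thinking Does a Stable Logit Traffic Equilibrium Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

Day-to-day Logit dynamics lose stability when route costs are steep, and travelers who anticipate one another can restore it. We ask how little anticipation is enough, using the cognitive hierarchy Logit dynamic of Shen, Xiao, Gu and Ye with any number of thinking levels. Route costs have symmetric positive semidefinite Jacobians, and travelers know the dispersion parameter. If the predicted switching rate is at least half the true rate, the level distributions that locally stabilize all networks up to a given stiffness have a sharp lower bound in the stochastic order. This bound does not degenerate as stiffness grows, and a single population can locally stabilize every network. When the switching rate is predicted correctly, the critical share of strategic travelers for doing so lies between $1/6$ and $1-\pi/4\approx21.5\%$. It equals $1-\pi/4$ in the absence of inertia. Every such population has an infinite mean thinking level. For global stability, under affine costs and correctly predicted switching, the critical share is $1/2$, and the level distribution must depend on a bound for the stiffness.

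**Keywords:** day-to-day traffic dynamics; cognitive hierarchy; stochastic user equilibrium; stochastic dominance; local and global stability

## 1 Introduction

A stochastic user equilibrium (SUE) is a useful forecast only if daily route adjustment leads to it. In discrete time this can fail. When costs rise steeply with flow, or travelers respond sharply to cost differences, each day's correction overshoots and the flows oscillate (Horowitz 1984, Cantarella and Cascetta 1995). The outcome depends on the spectrum of the Logit response map, studied recently by Bagchi and Boyles (2026) and Wang (2026). Any fixed amount of inertia is overcome on a sufficiently stiff network.

Anticipation is another possible stabilizer. Haltiwanger and Waldman (1985) showed that sophisticated agents have a disproportionate influence under congestion, and He and Peeta (2016) introduced one-step strategic thinking into day-to-day dynamics. Shen et al. (2025) brought in the cognitive hierarchy (CH) theory of Camerer, Ho, and Chong (2004), in which each traveler responds to a forecast of the travelers at lower levels. For their CH-Logit dynamic with at most three levels, they derived a local stability criterion and found numerically that it depends on the level distribution in an intricate way. They did not analyze global stability.

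That criterion tests a given population on a given network. Thinking habits, however, belong to the travelers, who carry them from one network to another. We therefore ask: *what is the least strategic population that keeps a whole class of networks stable?* Here "least" could mean the fewest strategic travelers, the lowest mean level, or the fewest levels. One might expect these objectives to conflict, and very stiff networks to require nearly everyone to be strategic.

Neither is the case. Let $\alpha$ be the daily switching rate and $\hat\alpha$ its predicted value. For symmetric monotone costs and a correctly known dispersion parameter, we prove three results.

1. If $\hat\alpha\ge\alpha/2$, then for each stiffness bound one level distribution is stochastically below every locally stabilizing distribution, and is a limit of such distributions (Propositions 1 and 2).
2. A population that locally stabilizes every network exists if and only if $\hat\alpha\ge\alpha/2$. The critical strategic share is $(1-\phi\cot\phi)/\hat\alpha$, where $\phi=\arcsin\sqrt{\alpha/2}$. The share of travelers above level $k$ must be at least of order $1/k$, and we find the sharp constant (Proposition 3).
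3. For affine costs and $\hat\alpha=\alpha$, a strategic majority spread over enough levels gives global stability. A strategic minority cannot guarantee it, however its levels are distributed (Propositions 4 and 5).

Several ingredients are classical. Chebyshev polynomials have long been used to choose relaxation steps (Young 1953, Alexiades, Amiez, and Gremaud 1996). Closest to our setting, Dmitrishin, Iacob, and Stokolos (2020, Theorem 4.4) stabilize a fixed point by combining $K$ iterates of a map. Their polynomial and their range $\cot^2(\pi/4K)$ are those of our Proposition 2 at $\alpha=1$. These works relate the degree of a polynomial to its stability interval. Our question concerns the mass on each level, with no limit on the degree, and we answer it through a comparison theorem for zeros (Lemma 2). The global proof adapts the idea behind the regularizing estimate for convex gradient flows (Brezis 1973).

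Section 2 sets out the model, Sections 3 and 4 treat local and global stability, and Section 5 concludes. Longer proofs are collected in the appendices.

## 2 Modeling Framework

### 2.1 Setups

Each origin–destination pair $w$ has demand $d_w>0$ and a finite route set $\mathcal R_w$. Let $\Omega$ be the set of feasible route flows and $c(x)$ the route cost vector. The following assumption holds throughout.

**Assumption 1.** The function $c$ is continuously differentiable near $\Omega$, and its Jacobian $D[x]$ is symmetric and positive semidefinite (PSD) on $\Omega$.

This covers additive route costs built from smooth, separable, increasing link costs, such as BPR functions. For a dispersion parameter $\theta>0$, define

$$
\Phi_i(c)=d_w\frac{e^{-\theta c_i}}{\sum_{j\in\mathcal R_w}e^{-\theta c_j}}\quad(i\in\mathcal R_w),\qquad F(x)=\Phi(c(x)).
$$

The SUE $x^\star$ is the unique fixed point of $F$ (Fisk 1980). The Jacobian $\Upsilon[c]$ of $\Phi$ is symmetric and negative semidefinite. Thus $-F'(x^\star)$ is a product of two PSD matrices, and its eigenvalues are real and nonnegative. We call the largest one the *stiffness* of the network.

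Lower bounds will use a two-route network $N(\lambda,\bar x)$ with unit demand and costs $c_1=4\lambda x_1/\theta$, $c_2=4\lambda\bar x/\theta$. Its response is

$$
F_1(x)=\bigl(1+e^{4\lambda(x_1-\bar x)}\bigr)^{-1}.
$$

In particular, $N(\lambda,1/2)$ has $x_1^\star=1/2$ and stiffness $\lambda$.

### 2.2 Cognitive hierarchy levels

A *population* is a probability distribution $p=(p_0,p_1,\dots)$ over thinking levels, with $p_0>0$. Its *strategic share* is $s=1-p_0$. Put

$$
P_k=p_0+\dots+p_k,\qquad r_k=p_k/P_k .
$$

Then $r_0=1$, the ratios $r_1,r_2,\dots$ lie in $[0,1)$ and are summable, and

$$
P_k=\prod_{j>k}(1-r_j). \tag{1}
$$

Conversely, every such sequence of ratios defines a population through (1).

We write $p\preceq p'$ if $P_k\ge P'_k$ for all $k$. This is the usual stochastic order. It implies that the strategic share, the mean level and the highest level of $p$ are at most those of $p'$.

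### 2.3 Flow update rules

Fix $\alpha,\hat\alpha\in(0,1]$. Given today's aggregate flow $x$, level-$k$ travelers predict tomorrow's flow to be $\hat x^k$, where

$$
\hat x^0=x,\qquad \hat x^k=(1-\hat\alpha)x+\hat\alpha\sum_{j<k}\frac{p_j}{P_{k-1}}F(\hat x^j)\quad(k\ge1). \tag{2}
$$

Their own flow $x^k$ becomes $(1-\alpha)x^k+\alpha p_kF(\hat x^k)$. The aggregate flow therefore follows

$$
x^{(t+1)}=G(x^{(t)}),\qquad G(x)=(1-\alpha)x+\alpha\sum_{k\ge0}p_kF(\hat x^k). \tag{3}
$$

This is the CH-Logit dynamic of Shen et al. (2025) with arbitrarily many levels. As in their stability analysis, the predicted dispersion parameter equals $\theta$, so $G(x^\star)=x^\star$.

Equations (2) and (3) can be rewritten as

$$
\hat x^{k+1}=(1-r_k)\hat x^k+r_k\bigl[(1-\hat\alpha)x+\hat\alpha F(\hat x^k)\bigr],\qquad G(x)=x+\frac{\alpha}{\hat\alpha}(\hat x^\infty-x), \tag{4}
$$

where $\hat x^\infty=\lim_k\hat x^k$. Each level thus performs one relaxation step of length $r_k$.

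Stability will refer to the aggregate map $G$ on $\Omega$. The predictions are Lipschitz in $x$ uniformly in $k$ (Appendix A), so asymptotic stability carries over to the class flows.

## 3 Local Stability near the SUE

### 3.1 Jacobian matrix

Throughout this section, the variables $\lambda\ge0$ and $z\ge1$ are linked by $z=1+\hat\alpha\lambda$.

**Lemma 1.** *The map $G$ is continuously differentiable. The eigenvalues of $G'(x^\star)$ are the numbers $\psi(\lambda)$, where $\lambda$ ranges over the eigenvalues of $-F'(x^\star)$ and*

$$
\psi(\lambda)=1-\frac{\alpha(1+\lambda)}{z}\bigl(1-R(z)\bigr),\qquad R(z)=\prod_{k\ge0}(1-r_kz). \tag{5}
$$

*Moreover, $\psi(0)=1-\alpha$ and $\psi'(0)=-\alpha(1-\hat\alpha s)$.*

The proof is in Appendix A. With three levels, (5) reduces to the cubic criterion of Shen et al. (2025).

**Definition 1.** Let $0<L\le\infty$. A population is *$L$-stabilizing* if the SUE is locally asymptotically stable on every network of stiffness at most $L$. It is *universal* if it is $\infty$-stabilizing. It is *$L$-admissible* if $|\psi(\lambda)|\le1$ for every finite $\lambda\in[0,L]$.

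The networks $N(\lambda,1/2)$ show that every $L$-stabilizing population is $L$-admissible. Conversely, the strict inequality $|\psi|<1$ on this range makes a population $L$-stabilizing. By (5), the condition $|\psi(\lambda)|\le1$ is equivalent to

$$
-b(z)\le R(z)\le1,\qquad b(z)=\frac{2-\alpha+(2\hat\alpha-\alpha)\lambda}{\alpha(1+\lambda)}. \tag{6}
$$

If $\hat\alpha\ge\alpha/2$, then $b>0$, so zero lies strictly inside this band.

### 3.2 The least admissible population

The key step converts inequalities between the values of two polynomials into inequalities between their zeros. For a finite multiset $U\subset(0,1]$, let

$$
S_U(t)=\prod_{u\in U}\frac{u-t}{1-t}.
$$

Let $M_k(U)$ be the product of the elements that remain after the $k$ smallest are deleted. An empty product equals $1$.

**Lemma 2.** *Let $0<t_1<v_1<t_2<\dots<t_m<v_m<1$ and $V=\{v_1,\dots,v_m\}$. If a finite multiset $U\subset(0,1]$, of any size, satisfies*

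$$
S_U(t_i)/S_V(t_i)\le1\qquad(i=1,\dots,m), \tag{7}
$$

*then $M_k(U)\le M_k(V)$ for every $k\ge0$.*

The proof is in Appendix B. The lemma matters here because, by (1), the cumulative shares $P_k$ are products of this kind.

**Proposition 1.** *Let $\hat\alpha\ge\alpha/2$ and $0<L<\infty$.*

*(i) There is a unique $L$-admissible population $p^L$ such that $p^L\preceq p$ for every $L$-admissible population $p$.*

*(ii) The population $p^L$ is a levelwise limit of $L$-stabilizing populations. Every number strictly between its strategic share and $1$ is the strategic share of some $L$-stabilizing population.*

The proof is in Appendix C. At a sequence of stiffness bounds, the least population can be written explicitly. Let $T_K$ be the Chebyshev polynomial, defined by $T_K(\cos y)=\cos Ky$, and put

$$
\phi=\arcsin\sqrt{\alpha/2}\in(0,\pi/4],\qquad L_K=\cot^2(\phi/K).
$$

**Proposition 2.** *Let $\hat\alpha\ge\alpha/2$ and $K\ge1$. The population $p^{L_K}$ occupies exactly the levels $0,\dots,K-1$. Its function (5) and its strategic share are*

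$$
\psi_K(\lambda)=T_K\bigl(1-2(1+\lambda)\sin^2(\phi/K)\bigr),\qquad s_K=\frac{1-K\tan(\phi/K)\cot\phi}{\hat\alpha}. \tag{8}
$$

*An $L$-stabilizing population on the levels $0,\dots,K-1$ exists if $L<L_K$ and does not exist if $L>L_K$.*

The proof is in Appendix D.

### 3.3 Populations that stabilize every network

The shares $s_K$ stay bounded away from $1$ as $K$ grows. This allows the stiffness bound to be removed altogether.

**Proposition 3.** *A universal population exists if and only if $\hat\alpha\ge\alpha/2$. In that case, put $\kappa=4\phi^2/(\pi^2\hat\alpha)$.*

*(i) Proposition 1 also holds for $L=\infty$. The population $p^\infty$ has $\psi(\lambda)=\cos\bigl(2\phi\sqrt{1+\lambda}\bigr)$ and strategic share*

$$
s^*=\frac{1-\phi\cot\phi}{\hat\alpha}. \tag{9}
$$

*Thus every universal population has $s\ge s^*$, and every share in $(s^*,1)$ is attained by a universal population.*

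*(ii) As $k\to\infty$, $1-P_k^\infty\sim\kappa/k$. Hence every universal population satisfies $\liminf_k k(1-P_k)\ge\kappa$ and has an infinite mean level.*

*(iii) As $L\to\infty$, the mean level of $p^L$ is $\frac\kappa2\ln L+O(1)$.*

The proof is in Appendix E.

**Remark 1.** Suppose $\hat\alpha=\alpha$. The coefficients $a_n=(2n)!!/(2n+1)!!$ in the series $\arcsin(y)/\sqrt{1-y^2}=\sum_n a_ny^{2n+1}$ are decreasing. Taking $y^2=\alpha/2$ gives

$$
s^*=\frac1\alpha\sum_{n\ge1}(a_{n-1}-a_n)\Bigl(\frac\alpha2\Bigr)^n=\frac16+\frac{\alpha}{30}+\frac{\alpha^2}{105}+\cdots .
$$

So $s^*$ increases from $1/6$, in the limit $\alpha\to0$, to $1-\pi/4$ at $\alpha=1$. Inertia changes the critical share by less than five percentage points.

### 3.4 Examples

**Example 1 (no inertia).** Let $\alpha=\hat\alpha=1$. For $p^\infty$ we have $R(z)=\cos(\pi\sqrt z/2)$, so $r_k=(2k+1)^{-2}$. The share of non-strategic travelers is Wallis's product,

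$$
p_0^\infty=\prod_{k\ge1}\Bigl(1-\frac1{(2k+1)^2}\Bigr)=\frac\pi4,
$$

and $p^\infty\approx(0.785,\,0.098,\,0.037,\,0.019,\dots)$. Proposition 2 gives the following values.

| Levels $K$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Stiffness bound $L_K$ | 1 | 5.83 | 13.9 | 39.9 | 161.4 | $\infty$ |
| Critical share | 0 | 17.2% | 19.6% | 20.8% | 21.3% | 21.5% |

Once stiffness exceeds about 6, the critical share hardly changes. What must grow is the depth of reasoning of a small minority. The two-level value $p_0=2(\sqrt2-1)$ appears in Shen et al. (2025) as the point where the stable region splits in two.

**Example 2 (a simple universal population).** Let $p_k=1/((k+1)(k+2))$. Then $r_k=(k+1)^{-2}$ and $R(z)=\sin(\pi\sqrt z)/(\pi\sqrt z)$. If $\hat\alpha\ge\alpha$, then $b\ge1$ and (6) holds strictly. This population is therefore universal.

**Example 3 (more thinking can destabilize).** Camerer, Ho, and Chong (2004) use a Poisson distribution with mean $\tau$. By Proposition 3, it is never universal. Raising $\tau$ does not help even for moderate stiffness. Let $y_0\approx3.59$ solve $y\ln y=1+y$. If $\hat\alpha L>y_0$, then for all sufficiently large $\tau$ the Poisson population is not $L$-admissible (Appendix F). Thus $p^L\preceq p$ is necessary for stabilization but not sufficient.

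## 4 Global Stability under Affine Costs

### 4.1 A strategic majority

**Assumption 2.** The costs are affine, $c(x)=Dx+c^0$ with $D$ symmetric and PSD, and $\hat\alpha=\alpha$.

Let $\bar\Lambda$ be the supremum, over all cost vectors $c$, of the largest eigenvalue of $-\Upsilon[c]D$. It satisfies $\bar\Lambda\le\theta\|D\|\max_wd_w$.

**Proposition 4.** *Under Assumption 2, suppose that for some $\bar r$*

$$
r_k\le\bar r\le\frac1{1+\alpha\bar\Lambda}\quad(k\ge1),\qquad s>\frac1{2-\bar r}. \tag{10}
$$

*Then the SUE is globally exponentially stable. Consequently, for every $s\in(1/2,1)$ and finite $L$, some population with share $s$ globally stabilizes all affine networks with $\bar\Lambda\le L$. It can be chosen with $O(1+\alpha L)$ levels, where the constant depends only on $s$.*

The proof, in Appendix G, constructs a Lyapunov function whose contraction factor depends only on $\alpha$, $s$ and $\bar r$.

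### 4.2 Sharpness

The threshold $1/2$ cannot be lowered, and the dependence of the population on $L$ cannot be removed.

**Proposition 5.** *Let $\hat\alpha=\alpha$.*

*(i) For each $s_0<1/2$, there is a two-route affine network on which every population with $s\le s_0$ oscillates without converging, from an open set of initial flows.*

*(ii) For each population with $s>0$, there is a two-route affine network on which $G$ has a fixed point other than the SUE.*

*Proof.* (i) Use $N(\lambda,1/2)$ with the coordinate $e=2x_1-1$. The response to a prediction $e$ is $-\tanh(\lambda e)$. Put

$$
\delta=1-2s,\qquad \eta=\frac{\alpha\delta}{2(2-\alpha)}.
$$

Choose $\lambda$ so that $1-\tanh(\lambda\eta)\le\eta$ when $s=s_0$. The inequality then holds for all $s\le s_0$.

Suppose $|e-2\eta|\le\eta$. The response of level 0 is at most $-1+\eta$. Every strategic level gives level 0 a weight of at least $p_0$, so its prediction is at most

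$$
3(1-\alpha)\eta+\alpha(-\delta+\eta)=-\eta .
$$

Its response is therefore at least $1-\eta$. Hence the average response is within $\eta$ of $-\delta$. Since $2(1-\alpha)\eta-\alpha\delta=-2\eta$, the next state $e^+$ satisfies $|e^++2\eta|\le\eta$. By symmetry, the state alternates forever between $[\eta,3\eta]$ and $[-3\eta,-\eta]$.

(ii) Let $j\ge1$ be the first occupied strategic level, and put $q=p_j$ and $\eta=\alpha q/4$. Use $N(\lambda,q-2\eta)$, with $\lambda$ so large that $F_1\le\eta$ for $x_1\ge q-\eta$ and $F_1\ge1-\eta$ for $x_1\le q-3\eta$. Suppose $|x_1-q|\le\eta$.

- Level 0 has response at most $\eta$.
- Level $j$ predicts at most $(1-\alpha)(q+\eta)+\alpha\eta=q-3\eta$, so its response is at least $1-\eta$.
- Every higher level predicts at least $(1-\alpha)(q-\eta)+\alpha q(1-\eta)\ge q-\eta$, so its response is at most $\eta$.

The average response is thus within $\eta$ of $q$. The interval $[q-\eta,q+\eta]\cap[0,1]$ is invariant and contains a fixed point of $G$. It does not contain the SUE, because $F_1\le\eta<q-\eta$ on it. ∎

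**Remark 2.** For $\hat\alpha=\alpha$ and $s^*<s<1/2$, a population can absorb sufficiently small disturbances on every network. On some networks, however, a larger disturbance sends that same population into a permanent oscillation.

## 5 Conclusions and Future Research

Under Assumption 1 and $\hat\alpha\ge\alpha/2$, the strategic thinking needed for local stability of the CH-Logit dynamic is described by a single least distribution. With correctly predicted switching, a strategic share of 22% is enough for every network, provided its levels follow a suitable heavy-tailed distribution. For global stability under affine costs, the critical share is one half.

Three questions remain open. First, the proof of Proposition 4 relies on a constant cost Jacobian, and we do not know the global threshold for nonlinear costs. Second, local stability needs on the order of $\sqrt L$ levels, whereas our global construction uses on the order of $L$. We have not shown that this gap is necessary. Third, a mispredicted dispersion parameter generally moves the fixed point away from the SUE, so that case needs a different formulation.

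## Appendix A. Proof of Lemma 1

Work on a compact convex neighborhood of $\Omega$ on which $c$ is continuously differentiable. By (2), all predictions remain in it. By (4), the Jacobians $J_k$ of the maps $x\mapsto\hat x^k$ satisfy $J_0=I$ and

$$
J_{k+1}=J_k+r_k\bigl[(1-\hat\alpha)I+\hat\alpha F'(\hat x^k)J_k-J_k\bigr].
$$

Hence $\|J_{k+1}-J_k\|\le Cr_k(1+\|J_k\|)$ for a constant $C$. Since $\sum_k r_k<\infty$, the $J_k$ are uniformly bounded and converge uniformly. So $G$ is continuously differentiable.

At $x^\star$ all predictions equal $x^\star$. Thus $J_k=j_k(-F'(x^\star))$ for the polynomials given by $j_0=1$ and $j_{k+1}=(1-r_kz)j_k+r_k(1-\hat\alpha)$. By induction,

$$
1-j_k(\lambda)=\frac{\hat\alpha(1+\lambda)}{z}\Bigl(1-\prod_{i<k}(1-r_iz)\Bigr).
$$

Triangularize $F'(x^\star)$, let $k\to\infty$, and use (4) to obtain (5). The values of $\psi(0)$ and $\psi'(0)$ follow from $R(1)=0$ and $R'(1)=-p_0$. ∎

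## Appendix B. Proof of Lemma 2

**Step 1: reducing the size of $U$.** Elements equal to $1$ affect neither $S_U$ nor $M_k(U)$, and we delete them whenever they appear. Call a node $t_i$ *covered* if it belongs to $U$. Reserve one copy of each covered node, and call the other elements of $U$ *free*. The uncovered nodes cut $(0,1)$ into open intervals, which we call *gaps*. Apply the following moves for as long as possible.

(a) If a free element lies in the leftmost gap, raise it to the right endpoint of that gap.

(b) If two free elements $u\le u'$ share any other gap, replace them by $u/\rho$ and $\rho u'$. Here $\rho>1$ is the least value for which one of them reaches an endpoint of the gap.

Neither move decreases any $M_k(U)$. For (a) this is clear. For (b), note that $M_k(U)$ is the largest product obtainable by deleting at most $k$ elements. An optimal deletion can be chosen to retain both of $u,u'$, neither, or only $u'$, and in each case the product does not fall.

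Both moves preserve (7). At a covered node, $S_U$ stays zero. At an uncovered node $t$, each move multiplies $S_U(t)$ by a number in $[0,1]$. For (b), this holds because $(u-t)(u'-t)=uu'-t(u+u')+t^2$ remains nonnegative, while $uu'$ is fixed and $u+u'$ increases.

Each move covers a new node or removes an element, so the process stops. At the end, the leftmost gap has no free element and every other gap has at most one. Thus $|U|\le m$, with equality only if each of those other gaps has exactly one free element.

**Step 2: comparing residues.** Let $\omega(t)=\prod_i(t-t_i)$. For $a\in\mathbb R^m$, put

$$
f_a(t)=1-\sum_{i=1}^m\frac{a_i}{t-t_i}.
$$

Both $(t-1)^mS_V(t)$ and $(t-1)^mS_U(t)$ are monic polynomials of degree $m$. Their quotients by $\omega$ are $f_a$ and $f_{a'}$, respectively, where

$$
a_i=(v_i-t_i)\prod_{j\ne i}\frac{t_i-v_j}{t_i-t_j}>0,\qquad a_i'=a_i\frac{S_U(t_i)}{S_V(t_i)}\le a_i .
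$$

It follows that $f_{a'}(1)\ge f_a(1)>0$. If $|U|<m$, then $f_{a'}(1)$ would vanish, so $|U|=m$. After the covered nodes are canceled, the poles and zeros of $f_{a'}$ therefore alternate, beginning with a pole. The same residue formula gives $a_i'>0$ at uncovered nodes, and $a_i'=0$ at covered ones. Hence $0\le a'_i\le a_i$ for all $i$.

**Step 3: monotonicity.** For any positive vector $a$, the function $f_a$ has exactly one zero $y_j$ in each interval $(t_j,t_{j+1})$, where $t_{m+1}=\infty$, and $f_a'(y_j)>0$. Implicit differentiation gives

$$
\frac{\partial y_j}{\partial a_i}=\frac1{(y_j-t_i)f_a'(y_j)},
$$

which is negative for $j<i$ and positive for $j\ge i$. Evaluating $f_a$ at zero gives

$$
\prod_jy_j=\Bigl(\prod_jt_j\Bigr)\Bigl(1+\sum_i\frac{a_i}{t_i}\Bigr),
$$

which increases in each $a_i$.

Now consider $\prod_{j>k}y_j$. If $k\ge i-1$, each of its factors increases in $a_i$. Otherwise it is the increasing full product divided by the decreasing product $\prod_{j\le k}y_j$. So it is nondecreasing in every $a_i$. By continuity of polynomial zeros, this extends to nonnegative vectors. Comparing $a'$ with $a$ gives $M_k(U)\le M_k(V)$. ∎

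## Appendix C. Proof of Proposition 1

Put $Z=1+\hat\alpha L$. Call a population on the levels $0,\dots,m$ *alternating* if there are points $z_1,\dots,z_m\le Z$ with

$$
1<z_1<1/r_1<z_2<\dots<z_m<1/r_m,
$$

such that $R(z_i)=-b(z_i)$ for odd $i$ and $R(z_i)=1$ for even $i$.

**Step 1: an alternating population $p^*$ satisfies $p^*\preceq p$ for every $L$-admissible $p$.** This is trivial if $m=0$. Otherwise, (6) gives $R(z_i)/R^*(z_i)\le1$. Substitute

$$
t=1-1/z,\qquad u_j=1-r_j,\qquad v_j=1-r_j^*,
$$

so that $1-r_jz=(u_j-t)/(1-t)$. The nodes $t_i=1-1/z_i$ interlace with $V=\{v_1,\dots,v_m\}$ as in Lemma 2. After the common factor $1-z_i$ is canceled, (7) holds for the possibly infinite family $(u_j)_{j\ge1}$.

To make the family finite, use the identity

$$
\frac{u-t}{1-t}\cdot\frac{u'-t}{1-t}-\frac{uu'-t}{1-t}=\frac{t(1-u)(1-u')}{(1-t)^2}\ge0 .
$$

Given $k$, choose $n\ge k$ with $P_n>t_m$. Repeated use of the identity, together with (1), yields

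$$
\prod_{j>n}\frac{u_j-t_i}{1-t_i}\ge\frac{P_n-t_i}{1-t_i}>0 .
$$

So $U=\{u_1,\dots,u_n,P_n\}$ also satisfies (7). Lemma 2 gives $P_k\le M_k(U)\le M_k(V)=P_k^*$.

**Step 2: an $L$-admissible alternating population exists.** We use the classical alternation argument; see Christiansen, Simon, and Zinchenko (2025) for a weighted version. Let $\mathcal C_m$ be the set of real polynomials $S$ of degree at most $m$ such that $S(0)=1$ and

$$
-b(z)\le(1-z)S(z)\le1\qquad(1\le z\le Z).
$$

This set is compact, and it contains $(1-z/Z)^m$ when $m$ is large. Take the least $m$ for which it is nonempty. If $m=0$, the population with $p_0=1$ is admissible and alternating. Otherwise, choose $S\in\mathcal C_m$ to maximize $S(1)$.

Let $A_-$ and $A_+$ be the sets on which the lower and upper bounds are attained. They are disjoint compact subsets of $(1,Z]$. Let $z_1$ be the first point of $A_-$, let $z_2$ be the first later point of $A_+$, and continue alternately.

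Suppose this produces only $\ell<m$ points. Choose $y_i$ slightly to the left of $z_i$, so that $[y_i,z_i)$ meets neither set, and put $H(z)=z\prod_{i\le\ell}(y_i-z)$. Then $H(0)=0$ and $H(1)>0$. Also $H<0$ on $A_-$ and $H>0$ on $A_+$. Hence $S+\varepsilon H\in\mathcal C_m$ for small $\varepsilon>0$, which contradicts maximality. So $z_1,\dots,z_m$ exist.

The values $S(z_i)$ alternate in sign, with $S(z_1)>0$. Thus $S$ has an odd number of zeros in each $(z_i,z_{i+1})$ and an even number in $(0,z_1)$. Its degree is exactly $m$, by minimality. It therefore has one zero in each $(z_i,z_{i+1})$ and one further real zero, which is negative or exceeds $z_m$.

If that zero were $-a<0$, then $S(z)/(1+z/a)$ would lie in $\mathcal C_{m-1}$, because the band contains zero. This is impossible. Hence $S(z)=\prod_{i=1}^m(1-r_iz)$ with the required interlacing. Together with Step 1, this proves (i). Uniqueness holds because $\preceq$ is antisymmetric.

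**Step 3: strict stability.** For $\varepsilon\in(0,1)$, insert two copies of each ratio $\varepsilon/j^2$, $j\ge1$, into the ratio sequence of $p^L$, all after position $n$. This multiplies $R$ by

$$
B_\varepsilon(z)=\left(\frac{\sin\pi\sqrt{\varepsilon z}}{\pi\sqrt{\varepsilon z}}\right)^2\in[0,1).
$$

Both inequalities in (6) become strict, so the new population is $L$-stabilizing. For $k\le n$, its cumulative shares are $B_\varepsilon(1)P_k^L$. The factor $B_\varepsilon(1)$ takes every value in $(0,1)$, which gives all the stated shares. Letting $\varepsilon\to0$ and $n\to\infty$ completes (ii). ∎

## Appendix D. Proof of Proposition 2

We have $\psi_K(-1)=1$ and $\psi_K(0)=\cos2\phi=1-\alpha$. Hence

$$
R_K(z)=1-\frac{z\,(1-\psi_K(\lambda))}{\alpha(1+\lambda)} \tag{D.1}
$$

is a polynomial of degree $K$ with $R_K(0)=1$ and $R_K(1)=0$. On $[0,L_K]$,

$$
\psi_K(\lambda)=\cos\Bigl(2K\arcsin\bigl(\sqrt{1+\lambda}\,\sin(\phi/K)\bigr)\Bigr). \tag{D.2}
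$$

So $|\psi_K|\le1$ there, and $\psi_K=(-1)^i$ when $z$ equals

$$
z_i^K=1-\hat\alpha+\hat\alpha\,\frac{\sin^2(i\pi/2K)}{\sin^2(\phi/K)}>1\qquad(i=1,\dots,K). \tag{D.3}
$$

At these points $R_K$ alternately equals $-b$ and $1$. Its other $K-1$ zeros, denoted $1/r_i^K$, therefore satisfy

$$
z_i^K<1/r_i^K<z_{i+1}^K. \tag{D.4}
$$

These ratios define an $L_K$-admissible alternating population, which is $p^{L_K}$ by Step 1 of Appendix C. Differentiating (D.2) gives $\psi_K'(0)=-\alpha K\tan(\phi/K)\cot\phi$, and Lemma 1 yields $s_K$.

Now take any $L_K$-admissible population on the levels $0,\dots,K-1$. Its $\psi$ is a polynomial of degree at most $K$ that agrees with $\psi_K$ at $-1$ and $0$. Thus $\psi_K-\psi=\lambda(1+\lambda)Q$ with $\deg Q\le K-2$. At the $K$ points (D.3) we have $(-1)^iQ\ge0$. The divided difference of $Q$ over these points is zero, and all its terms have the same sign. So $Q$ vanishes at all $K$ points, and $\psi=\psi_K$. Since $|\psi_K|>1$ beyond $L_K$, no such population is $L$-admissible for $L>L_K$.

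Finally, let $L<L_K$. For small $\varepsilon>0$, consider

$$
\psi^\varepsilon(\lambda)=\frac{T_K\bigl(1+\varepsilon-a_\varepsilon(1+\lambda)\bigr)}{T_K(1+\varepsilon)}.
$$

Because $T_K'(\cos(2\phi/K))\ne0$, we can choose $a_\varepsilon\to2\sin^2(\phi/K)$ with $\psi^\varepsilon(0)=1-\alpha$. Then $|\psi^\varepsilon|<1$ on $[0,L]$. The polynomial obtained from $\psi^\varepsilon$ through (D.1) equals $1$ at $0$ and vanishes at $1$. Its other zeros remain real and greater than $1$, since those of $R_K$ are simple. It therefore defines an $L$-stabilizing population with $K$ levels. ∎

## Appendix E. Proof of Proposition 3

If $\hat\alpha<\alpha/2$, then $b(z)<0$ for large $z$, so (6) requires $0<R(z)\le1$ for all large $z$. With finitely many occupied levels, $R$ is a nonconstant polynomial and is unbounded. With infinitely many, it has arbitrarily large zeros. Hence no universal population exists.

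Now let $\hat\alpha\ge\alpha/2$, and set $r_k^K=0$ for $k\ge K$. Since $\sin(k\pi/2K)\ge k/K$ for $k\le K$, (D.3) and (D.4) give

$$
r_k^K\le\bigl(1-\hat\alpha+\hat\alpha k^2/\phi^2\bigr)^{-1}<1\qquad(k\ge1). \tag{E.1}
$$

This bound is summable and independent of $K$. Along a subsequence, the ratio sequences therefore converge in $\ell^1$ to the ratios of a population $p^\infty$, and the products in (1) and (5) converge with them.

(i) By (D.2), the limit has $\psi(\lambda)=\cos(2\phi\sqrt{1+\lambda})$, so it is $\infty$-admissible. Any $\infty$-admissible $p$ satisfies $p^{L_K}\preceq p$ for every $K$, and hence $p^\infty\preceq p$. Letting $K\to\infty$ in (8) gives (9). Step 3 of Appendix C applies with the new ratios interleaved among the old ones, and it produces the universal populations.

(ii) Equations (D.3), (D.4) and (E.1) give, uniformly for $1\le k<K$,

$$
r_k^K=\kappa k^{-2}+O(k^{-3}+K^{-2}),\qquad P_k^{L_K}=1-O(k^{-1}),
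$$

with constants depending only on $\alpha$ and $\hat\alpha$. Therefore

$$
p_k^{L_K}=\kappa k^{-2}+O(k^{-3}+K^{-2}). \tag{E.2}
$$

Letting $K\to\infty$ and summing the tail gives $1-P_k^\infty\sim\kappa/k$.

(iii) By (E.2), the mean level of $p^{L_K}$ is $\kappa\ln K+O(1)$. Also $\ln L_K=2\ln K+O(1)$. The populations $p^L$ increase stochastically with $L$, because the admissible sets shrink. This extends the estimate to all $L$. ∎

## Appendix F. Proof of Example 3

Choose a compact interval $I\subset(1+y_0,1+\hat\alpha L)$ of positive length. The function $\ell(r)=\int_I\ln|1-rz|\,dz$ is continuous on $[0,1]$ and satisfies $|\ell(r)|\le Cr$.

Fix $y\in(0,1)$ and let $k=\lfloor y\tau\rfloor$. By dominated convergence, as $\tau\to\infty$,

$$
\frac1{r_k}=\sum_{j=0}^k\frac{k(k-1)\cdots(k-j+1)}{\tau^j}\longrightarrow\frac1{1-y}.
$$

Moreover, $\sum_{k\ge\tau}r_k\le1/P_{\lceil\tau\rceil}=O(1)$ by the central limit theorem. Consequently,

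$$
\frac1\tau\int_I\ln|R(z)|\,dz=\frac1\tau\sum_k\ell(r_k)\longrightarrow\int_0^1\ell(r)\,dr=\int_I\Bigl(\frac{(z-1)\ln(z-1)}z-1\Bigr)dz>0 .
$$

Thus $\max_I|R|\to\infty$, and (6) fails for all large $\tau$. ∎

## Appendix G. Proof of Proposition 4

**Step 1: the hierarchy as gradient descent.** The function $\Sigma(c)=-\theta^{-1}\sum_wd_w\ln\sum_{i\in\mathcal R_w}e^{-\theta c_i}$ is concave, with gradient $\Phi$. Put $A=D^{1/2}$, $c^\star=c(x^\star)$ and

$$
h(\xi)=\Sigma(c^\star)+\langle x^\star,A\xi\rangle-\Sigma(c^\star+A\xi).
$$

The Hessian of $h$ is $-A\Upsilon A$, whose eigenvalues lie in $[0,\bar\Lambda]$. Also $h(0)=0$ and $\nabla h(0)=0$. Thus $h$ is convex and nonnegative. For $\xi=A(x-x^\star)$, we have $A(F(x)-x^\star)=-\nabla h(\xi)$.

Fix $x\in\Omega$ and define

$$
\xi_k=A(\hat x^k-x^\star),\quad y=(1-\alpha)\xi,\quad f(\zeta)=\alpha h(\zeta)+\tfrac12\|\zeta-y\|^2,\quad g_k=\nabla f(\xi_k).
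$$

Equation (4) becomes

$$
\xi_1=y-\alpha\nabla h(\xi),\qquad \xi_{k+1}=\xi_k-r_kg_k .
$$

The limit is $\xi^+=A(G(x)-x^\star)$, and we write $g_\infty=\nabla f(\xi^+)$. The function $f$ is nonnegative, and its Hessian has eigenvalues in $[1,1+\alpha\bar\Lambda]$.

**Step 2: bounding the final gradient.** Let $k\ge1$. Averaging the Hessian of $f$ along the step and using (10), we get $g_{k+1}=H_kg_k$ for a symmetric matrix $H_k$ with eigenvalues in $[0,1-r_k]$. Hence

$$
\|g_{k+1}\|\le(1-r_k)\|g_k\|,\qquad \langle g_{k+1},g_k\rangle\ge\frac{\|g_{k+1}\|^2}{1-r_k}.
$$

By (1), the first inequality gives $\|g_\infty\|\le P_k\|g_{k+1}\|$. Strong convexity now yields

$$
\begin{aligned}
2f(\xi_k)-2f(\xi_{k+1})&\ge2r_k\langle g_{k+1},g_k\rangle+r_k^2\|g_k\|^2\\
&\ge\bigl((1-r_k)^{-2}-1\bigr)\|g_{k+1}\|^2\\
&\ge\bigl(P_{k-1}^{-2}-P_k^{-2}\bigr)\|g_\infty\|^2 .
\end{aligned}
$$

Summing from $k+1$ onward and using $f\ge0$, we obtain

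$$
2f(\xi_{k+1})\ge(P_k^{-2}-1)\|g_\infty\|^2. \tag{G.1}
$$

**Step 3: distance to equilibrium.** Since $f(0)=\|y\|^2/2$, strong convexity gives

$$
-2\langle g_k,\xi_k\rangle\le\|y\|^2-2f(\xi_k)-\|\xi_k\|^2 .
$$

For $k\ge1$, the bound $r_k(1+\alpha\bar\Lambda)\le1$ gives $2f(\xi_{k+1})\le2f(\xi_k)-r_k\|g_k\|^2$. Expanding $\|\xi_k-r_kg_k\|^2$ and applying both inequalities, we get

$$
\|\xi_{k+1}\|^2\le(1-r_k)\|\xi_k\|^2+r_k\bigl(\|y\|^2-2f(\xi_{k+1})\bigr). \tag{G.2}
$$

Multiply by $P_k$, sum over $k\ge1$, and use (G.1):

$$
\|\xi^+\|^2+\|g_\infty\|^2\sum_{k\ge1}p_k(P_k^{-2}-1)\le p_0\|\xi_1\|^2+s\|y\|^2 .
$$

Because $p_kP_k^{-2}=(1-r_k)(P_{k-1}^{-1}-P_k^{-1})$, the sum on the left is at least

$$
\sigma=\frac{(1-\bar r)s}{p_0}-s .
$$

The last condition in (10) says exactly that $\sigma>p_0$. Also $\langle y,\nabla h(\xi)\rangle\ge0$, so $\|\xi_1\|^2\le\|y\|^2+\alpha^2\|\nabla h(\xi)\|^2$. Therefore

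$$
\|\xi^+\|^2+\sigma\|g_\infty\|^2\le\|y\|^2+p_0\alpha^2\|\nabla h(\xi)\|^2. \tag{G.3}
$$

**Step 4: the Lyapunov function.** We have $g_\infty=\alpha\nabla h(\xi^+)+\xi^+-y$. Convexity of $h$ gives

$$
\|g_\infty\|^2\ge\alpha^2\|\nabla h(\xi^+)\|^2+2\alpha\bigl(h(\xi^+)-h(y)\bigr),\qquad h(y)\le(1-\alpha)h(\xi).
$$

Define

$$
E(\xi)=\|\xi\|^2+\sigma\alpha^2\|\nabla h(\xi)\|^2+2\sigma\alpha h(\xi).
$$

Substituting the two convexity bounds into (G.3) yields

$$
E(\xi^+)\le(1-\alpha)^2\|\xi\|^2+p_0\alpha^2\|\nabla h(\xi)\|^2+2\sigma\alpha(1-\alpha)h(\xi)\le\max\{1-\alpha,\;p_0/\sigma\}\,E(\xi).
$$

The factor is less than $1$, and $\|\xi\|^2\le E(\xi)\le C\|\xi\|^2$. So $\xi^{(t)}$ decays geometrically.

By (G.2), $\|\xi_k\|\le C\|\xi\|$ uniformly in $k$. Since $F(\hat x^k)=\Phi(c^\star+A\xi_k)$ and $\Phi$ is Lipschitz, (3) gives

$$
\|x^{(t+1)}-x^\star\|\le(1-\alpha)\|x^{(t)}-x^\star\|+C\|\xi^{(t)}\| .
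$$

This proves global exponential stability, including when $D$ is singular.

For the final assertion, use $K$ levels with

$$
r_1=\dots=r_{K-1}=\bar r=1-(1-s)^{1/(K-1)}\le\frac{-\ln(1-s)}{K-1}.
$$

By (1), the strategic share is $s$. Condition (10) holds for all $\bar\Lambda\le L$ once $K\ge C_s(1+\alpha L)$, where $C_s$ depends only on $s$. ∎

## References

Alexiades V, Amiez G, Gremaud PA, 1996. Super-time-stepping acceleration of explicit schemes for parabolic problems. *Communications in Numerical Methods in Engineering* 12(1):31–42.

Bagchi D, Boyles SD, 2026. Spectral analysis of the logit mapping and implications for stochastic user equilibrium algorithms. arXiv:2605.21843.

Brezis H, 1973. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert* (North-Holland).

Camerer CF, Ho TH, Chong JK, 2004. A cognitive hierarchy model of games. *Quarterly Journal of Economics* 119(3):861–898.

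Cantarella GE, Cascetta E, 1995. Dynamic processes and equilibrium in transportation networks: Towards a unifying theory. *Transportation Science* 29(4):305–329.

Christiansen JS, Simon B, Zinchenko M, 2025. Bounds for weighted Chebyshev and residual polynomials on subsets of $\mathbb R$. arXiv:2502.11424.

Dmitrishin D, Iacob IE, Stokolos A, 2020. Average predictive control for nonlinear discrete dynamical systems. *Advances in Systems Science and Applications* 20(1):27–49. arXiv:1906.02925.

Fisk C, 1980. Some developments in equilibrium traffic assignment. *Transportation Research Part B* 14(3):243–255.

Haltiwanger J, Waldman M, 1985. Rational expectations and the limits of rationality: An analysis of heterogeneity. *American Economic Review* 75(3):326–340.

He X, Peeta S, 2016. A marginal utility day-to-day traffic evolution model based on one-step strategic thinking. *Transportation Research Part B* 84:237–255.

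Horowitz JL, 1984. The stability of stochastic equilibrium in a two-link transportation network. *Transportation Research Part B* 18(1):13–28.

Shen M, Xiao F, Gu W, Ye H, 2025. Cognitive hierarchy in day-to-day network flow dynamics. *Transportation Science* 59(5). arXiv:2409.11908.

Wang T, 2026. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651.

Young D, 1953. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics* 32:243–255.
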